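# From Polyhedral Shape Restrictions to Smoothness: A General Comparison of Minimax Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone and Lipschitz functions have the same minimax rate, and so do convex and twice-differentiable functions. We show that these coincidences are instances of a general theorem for fixed-design regression. Consider a bounded class defined by $m$ linear inequalities. Each of its members determines a symmetric smoothness subclass. Under Gaussian errors, and for every $\gamma\in(1/2,1)$, the minimax risk of the class is bounded by a multiple of $\sigma^{2\gamma}$ at all noise levels $\sigma$ exactly when those of its smoothness subclasses are, with constants that agree up to a factor $O(\log m)$. The same constant governs least squares, metric entropy and an explicit convex program. The proof rests on an oracle inequality that holds under dependent sub-Gaussian errors. Under a regularity condition the comparison also holds at a single noise level. Without one it can fail by more than any power of $\log m$. For isotonic regression it holds on every partial order when the noise is at most of the order of the range.

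## 1 Introduction

We study regression on a deterministic design, with responses $y_i=f_0(x_i)+\varepsilon_i$ for $i=1,\dots,n$. After dividing by $\sqrt n$, the model reads
$$Y=\theta_0+\xi\in\mathbb R^n, \tag{1}$$
and squared Euclidean distance becomes the in-sample mean squared error. Errors of size $\sigma_0$ correspond to the noise level $\sigma=\sigma_0/\sqrt n$. A risk of order $\sigma^{2\gamma}$ is therefore a rate $n^{-\gamma}$.

Two familiar kinds of assumption on $f_0$ lead to the same rates. Univariate monotone and Lipschitz functions both give $n^{-2/3}$, while convex and twice-differentiable functions both give $n^{-4/5}$. Takatsu, Zhang and Kuchibhotla (2023) read this as a sign of a common structure. They build estimators on the fact that an $L$-Lipschitz function becomes monotone once $Lx$ is added.

Their decomposition explains why smoothness is no harder than shape. It leaves open why shape should be no harder than smoothness. The monotone class contains jumps and, unlike the Lipschitz class, cannot be estimated optimally by linear methods. Moreover, in dimension $d\ge3$ the monotone rate $n^{-1/d}$ differs from the Lipschitz rate $n^{-2/(2+d)}$.

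This article proves a converse. The main idea is to allow *every* member $h$ of the class to play the role of $Lx$. For a cone of functions, put
$$S_h=\{\varphi:\ h+\varphi \text{ and } h-\varphi \text{ both satisfy the restriction}\}. \tag{2}$$
Under monotonicity this says $|\varphi'|\le h'$. Under convexity it says $-\nabla^2h\preceq\nabla^2\varphi\preceq\nabla^2h$. Thus $S_h$ is a smoothness ball whose radius varies over the domain. For restrictions given by $m$ linear inequalities, we obtain the following results.

- **Oracle inequality.** Under sub-Gaussian errors, the excess risk of the least squares estimator (LSE) is bounded by an integral of the minimax risk of a single class $S_h$ (Theorem 4.1).
- **Coincidence of rates.** Fix $\gamma\in(1/2,1)$. A bounded restriction and its classes $S_h$ obey the same Gaussian minimax bounds of order $\sigma^{2\gamma}$, uniformly in $\sigma$, up to a factor $O(\log m)$. The LSE obeys these bounds as well (Theorem 4.3).
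- **Entropy and computation.** In the same range and up to the same factor, such bounds are equivalent to entropy bounds for the class and to *linear* approximation bounds for the $S_h$. They are also equivalent to bounds on a second-order cone program (Theorem 4.3).
- **Adaptive rates.** The low-noise Gaussian risk of the LSE at each point is determined, up to $O(\log^2m)$, by the smoothness classes of the tangent cone (Theorem 4.5).
- **Partial orders.** On every finite partial order, bounded isotonic regression is as hard as its hardest Lipschitz subproblem, up to logarithms, when the noise is at most of the order of the range (Theorem 5.1).
- **Limits.** A factor $\sqrt{\log m}$ cannot be avoided. At a single noise level and without regularity, the gap can reach $\exp(c\sqrt{\log m})$ (Propositions 5.2 and 5.3).

### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_K$ for the projection onto $K$. Throughout, $Z\sim N(0,I_n)$. For $A\subset\mathbb R^n$, the Gaussian width is $w(A)=\mathbb E\sup_{\theta\in A}\langle Z,\theta\rangle$, and the minimax risk is
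$$R(A,\tau)=\inf_{\tilde\theta}\sup_{\theta\in A}\mathbb E|\tilde\theta(\theta+\tau Z)-\theta|^2 .$$
This risk is non-decreasing in $\tau$ and is unchanged when $A$ is translated. The number $\mathcal N(\epsilon,A)$ is the smallest size of an $\epsilon$-net contained in $A$. The Kolmogorov width $\mathrm d_J(A)$ is the infimum of $\sup_{\theta\in A}\operatorname{dist}(\theta,V)$ over linear subspaces $V$ of dimension at most $J$. Constants $c,C>0$ depend only on their subscripts.

## 2 Literature Review

Rates under shape restrictions are usually derived one class at a time, often through metric entropy. Examples include convex functions (Bronshtein, 1976), multivariate monotone functions (Gao and Wellner, 2007; Han et al., 2019; Deng and Zhang, 2020) and totally concave functions (Ki and Guntuboyina, 2025). For a general convex set, the LSE is controlled by local Gaussian widths (Chatterjee, 2014; Bellec, 2018) and the minimax risk by local entropy (Neykov, 2023). These characterizations involve the whole set and do not compare it with a smoothness class.

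Our question belongs to the tradition of hardest subproblems. Donoho, Liu and MacGibbon (1990) showed that the hardest rectangle determines the minimax risk of a compact, convex, orthosymmetric and quadratically convex set, up to a constant. The closest result to ours is due to Javanmard and Zhang (2012). They proved that projection estimators are minimax up to $O(\log m)$ over *symmetric* polytopes, and they noted that symmetry is essential for this. We reduce non-symmetric polytopes to symmetric ones. Lemma A.3 below is a version of their theorem, with a short proof by the optimal-design argument of Kiefer and Wolfowitz (1960).

Carl (1981) bounds the entropy of a symmetric convex set by its own Kolmogorov widths. For monotone functions this gives the wrong exponent, and Theorem 4.3 shows that the widths of the $S_h$ can be used instead. Milman and Pajor (2000) compare a convex body with its symmetric part in terms of volume.

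Our main lemma projects the estimator onto linear functions of the noise. That device underlies $K$-convexity (Pisier, 1989), and our estimate is a weighted form of the level-one inequality (Talagrand, 1996). Fawzi (2021) uses related low-degree estimates to bound the size of polyhedral approximations. The construction in Proposition 5.3 is borrowed from low-degree testing (Rubinfeld and Sudan, 1996).

## 3 Decomposition Spaces and Estimators

### 3.1 Polyhedral shape restrictions

**Definition 3.1.** A *shape restriction of size $m\ge1$* is a set $K=TQ\subset\mathbb R^n$, where $T$ is an $n\times N$ matrix and
$$Q=\{z\in\mathbb R^N:\ s_j(z)\ge0,\ j=1,\dots,m\}\neq\emptyset,\qquad s_j(z)=\langle a_j,z\rangle-b_j .$$
It is *bounded* if $Q$ is bounded, and *conic* if all $b_j=0$. We set
$$\kappa=\sqrt{2\log(48m)} .$$

The matrix $T$ allows for auxiliary variables, such as subgradients, and for weights or indirect observations. Linear equalities are not counted, because a change of variables and a translation of $K$ remove them. Monotonicity on a partial order, $k$-monotonicity, multivariate convexity and their additive versions all have size polynomial in $n$ in any fixed dimension. For these classes $\kappa^2=O(\log n)$.

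**Definition 3.2.** A *tilt* is a point $h\in Q$. Its *smoothness class* is
$$S_h=\{Tu:\ |\langle a_j,u\rangle|\le s_j(h),\ j=1,\dots,m\}.$$

This is the general form of (2). Since $Th+S_h\subset K$, every $\varphi\in S_h$ decomposes as $g-Th$ with $g\in K$. For the monotone cone and $h(x)=Lx$, the class $S_h$ consists of the $L$-Lipschitz functions on the design.

### 3.2 Least squares and three risks

The LSE is $\hat\theta=\Pi_K(Y)$. We compare
$$R_{\rm sm}(\tau)=\sup_{h\in Q}R(S_h,\tau),\qquad R_K(\tau)=R(K,\tau),\qquad R_{\rm LS}(\tau)=\sup_{\theta\in K}\mathbb E|\Pi_K(\theta+\tau Z)-\theta|^2 .$$
The decomposition gives
$$R_{\rm sm}\le R_K\le R_{\rm LS}. \tag{3}$$
The last quantity also bounds the risk over $S_h$ of $\Pi_K(Y+Th)-Th$, which is the fixed-tilt estimator of Takatsu et al. (2023). Our aim is to reverse (3).

## 4 Oracle Inequalities and the Coincidence of Rates

### 4.1 A general oracle inequality

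**Assumption 4.1.** For all $v\in\mathbb R^n$, $\ \mathbb E\exp\langle v,\xi\rangle\le\exp(\sigma^2|v|^2/2)$.

The errors may be heteroscedastic and dependent.

**Theorem 4.1.** *Let $K$ be a shape restriction of size $m$, and suppose that Assumption 4.1 holds. For every $\theta_0\in\mathbb R^n$ and $\theta_*\in K$ there is a tilt $h$ such that*
$$\mathbb E|\hat\theta-\theta_0|^2\le|\theta_*-\theta_0|^2+192\,\kappa^2\sigma\int_0^{\sigma/\kappa^2}\frac{R(S_h,\tau)}{\tau^2}\,d\tau . \tag{4}$$
*The tilt can be chosen with $|Th-\theta_*|^2\le\mathbb E|\hat\theta-\theta_*|^2$.*

The proof is in Appendix B. The tilt is a weighted mean of the LSE. The weight is chosen so that the part of the LSE that is linear in the noise, shrunk by a logarithmic factor, defines a Gaussian prior with most of its mass in $S_h$. Hence least squares can fit a great deal of noise only if some smoothness class is hard to estimate.

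A projection onto any fixed subspace bounds $R(S_h,\tau)$ from above. This gives the following consequence.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\sigma=\sigma_0/\sqrt n$ and $\alpha>0$. Suppose that $\mathrm d_J(S_h)\le W(J+1)^{-\alpha}$ for all tilts $h$ and all $J\ge0$. Then*
$$\mathbb E|\hat\theta-\theta_0|^2-\min_{\theta\in K}|\theta-\theta_0|^2\le C_\alpha\begin{cases}(\kappa^2W)^{2/(2\alpha+1)}(\sigma_0^2/n)^{2\alpha/(2\alpha+1)},&\alpha>1/2,\\ \kappa^2W\sigma_0\,n^{-1/2}\log(en),&\alpha=1/2,\\ \kappa^2W\sigma_0\,n^{-\alpha},&\alpha<1/2.\end{cases}$$

The approximating subspace may depend on $h$ in an arbitrary way. There is no need to count how many subspaces are used.

### 4.2 Coincidence of rates

Fix $\alpha>1/2$ and put $\gamma=2\alpha/(2\alpha+1)\in(1/2,1)$. For a function $\rho\ge0$, let $[\rho]$ be the smallest $A\ge0$ such that
$$\rho(\tau)\le A^{2-2\gamma}\tau^{2\gamma}\qquad\text{for all }\tau>0 .$$
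This constant plays the role of the radius of a Hölder ball. The corresponding constants for entropy and for linear approximation are
$$H=\sup_{\epsilon>0}\epsilon\,\{\log\mathcal N(\epsilon,K)\}^\alpha,\qquad W=\sup_{h\in Q}\sup_{J\ge0}\,(J+1)^\alpha\,\mathrm d_J(S_h).$$
Finally, consider the second-order cone program
$$D(\tau)=\sup\Big\{2\tau\operatorname{tr}(TB)-\|TB\|_F^2:\ h\in\mathbb R^N,\ B\in\mathbb R^{N\times n},\ |B^\top a_j|\le s_j(h)\text{ for all }j\Big\}. \tag{5}$$

**Theorem 4.3 (Main result).** *Let $K$ be a bounded shape restriction of size $m$, and let $\alpha>1/2$. Then each of the five numbers*
$$[R_K],\qquad[R_{\rm LS}],\qquad H,\qquad W,\qquad\kappa[D]$$
*lies between $c_\alpha[R_{\rm sm}]$ and $C_\alpha\log(em)\,[R_{\rm sm}]$.*

The constants do not depend on $n$, on the design, or on the inequalities that define the class. Consider restrictions of polynomial size and a rate $n^{-\gamma}$ faster than $n^{-1/2}$, understood uniformly in the noise level and up to logarithms. The theorem says that this rate holds for the shape restriction if and only if it holds uniformly over its smoothness classes. Whenever it holds, least squares attains it.

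A comparison at one noise level is available when the risk decays regularly below that level.

**Corollary 4.4.** *Let $K$ be a shape restriction of size $m$. Fix $\sigma>0$, $\gamma\in(1/2,1)$ and $\Lambda\ge1$. Suppose that either $\rho=R_K$ or $\rho=R_{\rm sm}$ satisfies*
$$\rho(\tau)\le\Lambda(\tau/\sigma)^{2\gamma}\rho(\sigma)\qquad\text{for }0<\tau\le\sigma. \tag{6}$$
*Then*
$$R_{\rm sm}(\sigma)\le R_K(\sigma)\le R_{\rm LS}(\sigma)\le C_\gamma\{\Lambda\log(em)\}^{2\gamma/(2\gamma-1)}R_{\rm sm}(\sigma).$$

### 4.3 Adaptation to low complexity

The statistical dimension of a closed convex cone $K$ is $\delta(K)=\mathbb E|\Pi_KZ|^2$. Under Gaussian errors, the risk of the LSE at a point of a convex set, divided by $\sigma^2$, converges as $\sigma\to0$ to the statistical dimension of the tangent cone (Oymak and Hassibi, 2016). Tangent cones of a shape restriction of size $m$ are conic restrictions of size at most $m$. The next result therefore describes the low-noise risk at every point, with no assumption on rates.

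**Theorem 4.5.** *Let $K$ be a conic shape restriction of size $m$, and put*
$$\Omega=\sup\{w(S_h\cap\mathbb B):\ h\in Q,\ |Th|\le1\}.$$
*Then $\ \Omega/2\le\sqrt{\delta(K)}\le96\,\kappa^2\,\Omega$.*

### 4.4 Two illustrations

The rates below are known. The examples show how little has to be verified.

*Monotone functions.* Let $0\le f_1\le\dots\le f_n\le1$. Given a tilt $h$, divide $[0,1]$ into $J$ equal intervals and group the design points according to the value of $h$. Every $\varphi$ in the smoothness class varies by at most $1/J$ on each group. Thus $\alpha=1$, and Corollary 4.2 gives the rate $n^{-2/3}$ up to a logarithm.

*Convex functions on an arbitrary design in $[0,1]^d$.* The variables are values $|f_i|\le1$ and subgradients $g_i\in[-1,1]^d$, subject to
$$s_{ij}=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge0.$$
For a tilt $h=(f,g)$,
$$s_{ij}(h)\le s_{ij}(h)+s_{ji}(h)=\langle g_j-g_i,x_j-x_i\rangle\le\tfrac14|(x_j+g_j)-(x_i+g_i)|^2 .$$
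Divide $[-1,2]^d$ into $\ell^d$ equal cubes, and group the design points according to the cube containing $x_i+g_i$. On each group, every $\varphi$ in the smoothness class is within $9d/(4\ell^2)$ of an affine function. Thus $\alpha=2/d$. Up to logarithms, the resulting rates are $n^{-4/(4+d)}$ for $d\le4$ and $n^{-2/d}$ for $d\ge5$. These are the orders known to be sharp for convex least squares under random design (Kur et al., 2024; Wang, 2026).

## 5 Slower Rates and the Limits of the Comparison

### 5.1 From isotonic to Lipschitz regression on a partial order

For isotonic regression, condition (6) can be dispensed with. Let $\preceq$ be any partial order on $n$ points, and let $\mathcal M\subset\mathbb R^n$ be the set of isotonic functions with values in $[0,1]$. The smoothness class of $h\in\mathcal M$ is
$$\operatorname{Lip}(h)=\big\{\varphi:\ |\varphi(y)-\varphi(x)|\le h(y)-h(x)\text{ for }x\preceq y,\ \ |\varphi|\le\min(h,1-h)\big\}.$$
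Here we omit the division by $\sqrt n$, which affects both sides equally.

**Theorem 5.1.** *For every partial order on $n$ points and every $\sigma_0>0$,*
$$\sup_{h\in\mathcal M}R(\operatorname{Lip}(h),\sigma_0)\le R(\mathcal M,\sigma_0)\le C(1+\sigma_0)^2\log^{5/2}(en)\,\sup_{h\in\mathcal M}R(\operatorname{Lip}(h),\sigma_0).$$

The proof is in Appendix C. The theorem accounts for the mismatch between $n^{-1/d}$ and $n^{-2/(2+d)}$ on a lattice of dimension $d\ge3$. The coincidence of rates persists there, but the linear tilt is no longer the hardest. A tilt that equals $1/2$ on the middle antichain, $0$ below it and $1$ above it already gives $n^{-1/d}$.

### 5.2 Two obstructions

Each $Th+S_h$ is a centrally symmetric subset of $K$. The next two results apply to all such subsets, so they do not depend on how $K$ is represented. The first shows that Theorem 4.3 must lose a power of $\log m$.

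**Proposition 5.2.** *For every $\alpha>1/2$ and $k\ge1$, there is a bounded shape restriction $K\subset\mathbb R^{k+k^2}$ of size $2^k$ such that*
$$[R_K]\ge c_\alpha\sqrt k\,[R(S,\cdot)]$$
*for every centrally symmetric $S\subset K$.*

In particular, for general convex sets the gap can be polynomial in the dimension. The second result shows that condition (6) cannot simply be deleted from Corollary 4.4.

**Proposition 5.3.** *For infinitely many $n$, there are a polytope $K\subset\mathbb R^n$ with at most $n$ facets and a noise level $\sigma$ such that*
$$R(K,\sigma)\ge\exp\big(c\sqrt{\log n}\big)\,R(S,\sigma)$$
*for every centrally symmetric $S\subset K$.*

Both proofs are in Appendix D.

## 6 Conclusions

Adding a tilt places a smoothness class inside a shape-restricted class. We have shown that, for polyhedral restrictions and power-law rates faster than $n^{-1/2}$, these subclasses account for the entire statistical difficulty up to logarithms. In that range, the analysis of least squares reduces to linear approximation of weighted smoothness balls.

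Several questions remain open. The best factor in Theorem 4.3 lies between $\sqrt{\log m}$ and $\log m$. We do not know whether $[R_K]$ and $[R_{\rm sm}]$ remain comparable for $\gamma<1/2$, since Proposition 5.3 concerns only one noise level. We have also not treated random designs or errors with finitely many moments, although the entropy bound in Theorem 4.3 applies in $L_2(P)$ for every finitely supported $P$.

## Appendix A. Supporting Lemmas

Let $B$ be a matrix with $N$ rows. We call $(h,B)$ *admissible* if $|B^\top a_j|\le s_j(h)$ for all $j$. This implies $h\in Q$. If $(h,B)$ is admissible and $O$ has operator norm at most one, then $(h,BO)$ is admissible.

We use four standard facts.

**(F1)** Let $(h,B)$ be admissible and let $G$ be standard Gaussian. A union bound gives
$$\mathbb P(TBG/\kappa\notin S_h)\le2me^{-\kappa^2/2}=1/24 .$$

**(F2)** Let $X=\sum_lv_lG_l^2$ with all $v_l\ge0$. Then $\mathbb EX^2\le3(\mathbb EX)^2$, so the Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$.

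**(F3)** If $A$ is covered by $M$ balls of radius $\epsilon$, least squares over the centers gives $R(A,\tau)\le C(\epsilon^2+\tau^2\log M)$.

**(F4)** Let $\alpha>0$ and $\gamma=2\alpha/(2\alpha+1)$. If $\mathrm d_J(A)\le W(J+1)^{-\alpha}$ for all $J\ge0$, then
$$R(A,\tau)\le\min\{n\tau^2,\ 2W^{2-2\gamma}\tau^{2\gamma},\ W^2\}.$$
Indeed, projection gives $R(A,\tau)\le\mathrm d_J(A)^2+J\tau^2$. Take in turn $J=n$, $J=\lfloor(W/\tau)^{2-2\gamma}\rfloor$ and $J=0$.

**Lemma A.1 (Linearization).** *Suppose that Assumption 4.1 holds. Let $z$ be a square-integrable random point of $Q$, which may depend on $\xi$. Fix $z_*\in Q$ and put $\Delta=T(z-z_*)$. There is an admissible pair $(h,B)$ with $B\in\mathbb R^{N\times n}$ such that*
$$\kappa\sigma\operatorname{tr}(TB)=\mathbb E\langle\xi,\Delta\rangle,\qquad\kappa^2\|TB\|_F^2\le\mathbb E|\Delta|^2,\qquad|T(h-z_*)|^2\le\mathbb E|\Delta|^2 .$$

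*Proof.* Put $\zeta=\xi/\sigma$. Assumption 4.1 gives $\mathbb E\zeta=0$. For unit vectors $v$ it also gives $\mathbb E\langle\zeta,v\rangle^2\le1$ and $\mathbb P(|\langle\zeta,v\rangle|>t)\le2e^{-t^2/2}$. Define
$$B=\kappa^{-1}\,\mathbb E[(z-z_*)\zeta^\top].$$
The trace identity is immediate. The $i$th row of $\kappa TB$ has norm
$$\sup_{|v|=1}\mathbb E[\Delta_i\langle\zeta,v\rangle]\le(\mathbb E\Delta_i^2)^{1/2},$$
which proves the Frobenius bound.

Since $\mathbb E\zeta=0$, we have $B^\top a_j=\kappa^{-1}\mathbb E[s_j(z)\zeta]$. Choose unit vectors $v_j$ with $\langle B^\top a_j,v_j\rangle=|B^\top a_j|$, and set
$$\omega=\kappa^{-1}\max_{j\le m}|\langle\zeta,v_j\rangle|,\qquad h=z_*+\mathbb E[\omega(z-z_*)].$$
The $v_j$ are deterministic, so
$$\kappa^2\,\mathbb E\omega^2\le\int_0^\infty\min(1,2me^{-u/2})\,du=2\log(2em)\le\kappa^2 .$$
In particular $\mathbb E\omega\le1$. Because $s_j$ is affine and is non-negative at both $z$ and $z_*$,
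$$s_j(h)=(1-\mathbb E\omega)s_j(z_*)+\mathbb E[\omega s_j(z)]\ge\kappa^{-1}\mathbb E[s_j(z)\langle\zeta,v_j\rangle]=|B^\top a_j| .$$
Thus $(h,B)$ is admissible. Finally, $|T(h-z_*)|^2\le\mathbb E\omega^2\,\mathbb E|\Delta|^2\le\mathbb E|\Delta|^2$. ∎

To apply the lemma to a square-integrable random point $\theta\in K$, let $z$ be the point of $\{z\in Q:Tz=\theta\}$ nearest to $z_*$. This is a Borel function of $\theta$. Hoffman's (1952) bound shows that $|z-z_*|$ is at most a fixed multiple of $|\theta-Tz_*|$, so $z$ is square-integrable.

**Lemma A.2 (Gaussian priors).** *Let $(h,B)$ be admissible, and let $\beta_l$ be the singular values of $TB$. For every $\tau>0$,*
$$\sum_l\min(\beta_l^2/\kappa^2,\tau^2)\le96\,R(S_h,\tau).$$

*Proof.* Draw $\varphi=TBG/\kappa$ and observe $\varphi+\tau Z$, where $G$ is standard Gaussian and independent of $Z$. Put $\lambda_l=\beta_l^2/\kappa^2$. The posterior is Gaussian, and its covariance has eigenvalues
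$$v_l=\frac{\lambda_l\tau^2}{\lambda_l+\tau^2}\ge\tfrac12\min(\lambda_l,\tau^2).$$
Let $v=\sum_lv_l$. By Anderson's inequality, a ball of given radius has the largest posterior mass when it is centered at the posterior mean. By (F2), every estimator therefore has squared error at least $v/2$ with probability at least $1/12$. By (F1), this happens together with $\varphi\in S_h$ with probability at least $1/24$. The maximal risk over $S_h$ is thus at least $v/48$. ∎

**Lemma A.3 (Linear approximation).** *Let $Q$ be bounded. For every tilt $h$ and every $\tau>0$, there is a linear subspace $V$ with*
$$\max\Big\{\tau^2\dim V,\ \sup_{\varphi\in S_h}\operatorname{dist}(\varphi,V)^2\Big\}\le192\,\kappa^2R(S_h,\tau/\kappa).$$

*Proof.* Since $Q$ is bounded, the $a_j$ span $\mathbb R^N$. Hence the convex set
$$\{\Gamma\succeq0:\ a_j^\top\Gamma a_j\le s_j(h)^2\text{ for all }j\}$$
is compact. Let $\Gamma$ maximize $\log\det(\tau^2I+T\Gamma T^\top)$ over this set. Put $\Sigma=T\Gamma T^\top$, denote its eigenvalues by $\lambda_l$, and let $J_*=\sum_l\lambda_l/(\lambda_l+\tau^2)$.

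Let $\varphi=Tu$ with $u$ as in Definition 3.2. Then $uu^\top$ is feasible. The derivative of the objective at $\Gamma$ in the direction $uu^\top-\Gamma$ is non-positive, which means
$$\varphi^\top(\tau^2I+\Sigma)^{-1}\varphi\le J_* .$$
Let $V$ be spanned by the eigenvectors with $\lambda_l>\tau^2$. Then $\dim V\le2J_*$ and $\operatorname{dist}(\varphi,V)^2\le2\tau^2J_*$. The pair $(h,\Gamma^{1/2})$ is admissible, so Lemma A.2 gives
$$\tau^2J_*\le\sum_l\min(\lambda_l,\tau^2)\le96\,\kappa^2R(S_h,\tau/\kappa).\qquad∎$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Put $\Delta=\hat\theta-\theta_*$. The projection property gives $|Y-\theta_*|^2\ge|Y-\hat\theta|^2+|\Delta|^2$. Expanding the squares, as in Bellec (2018), we obtain
$$|\hat\theta-\theta_0|^2\le|\theta_*-\theta_0|^2+2\langle\xi,\Delta\rangle-|\Delta|^2 . \tag{7}$$
Choose $z_*\in Q$ with $Tz_*=\theta_*$ and apply Lemma A.1. The resulting tilt satisfies the stated distance bound, and
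$$\mathbb E\{2\langle\xi,\Delta\rangle-|\Delta|^2\}\le2\sigma\kappa\operatorname{tr}(TB)-\kappa^2\|TB\|_F^2 . \tag{8}$$

Now consider any admissible pair with $B\in\mathbb R^{N\times n}$, and let $\beta_l$ be the singular values of $TB$. Since $\operatorname{tr}(TB)\le\sum_l\beta_l$ and $2\sigma x-x^2\le2\sigma\min(x,\sigma)$ for $x\ge0$,
$$2\sigma\kappa\operatorname{tr}(TB)-\kappa^2\|TB\|_F^2\le2\sigma\sum_l\min(\kappa\beta_l,\sigma). \tag{9}$$
For $a,b\ge0$ we have $\min(a,b)\le\int_0^b\min(a^2,\tau^2)\tau^{-2}d\tau$. Take $a=\beta_l/\kappa$ and $b=\sigma/\kappa^2$, sum over $l$, and use Lemma A.2. This gives
$$2\sigma\sum_l\min(\kappa\beta_l,\sigma)\le192\,\kappa^2\sigma\int_0^{\sigma/\kappa^2}\frac{R(S_h,\tau)}{\tau^2}\,d\tau . \tag{10}$$
Combining (7)–(10) proves (4). ∎

### B.2 Proof of Corollary 4.2

Insert (F4) into (4), with $\theta_*=\Pi_K\theta_0$. For $\alpha>1/2$, use the identity
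$$\kappa^2\sigma\int_0^{\sigma/\kappa^2}A^{2-2\gamma}\tau^{2\gamma-2}\,d\tau=\frac{(\kappa^2A)^{2-2\gamma}\sigma^{2\gamma}}{2\gamma-1} \tag{11}$$
with $A=W$.

For $\alpha\le1/2$, extend the integral in (4) to $(0,\infty)$ and split it at $Wn^{-\alpha-1/2}$ and at $W$. Apply the three bounds of (F4) in order. The first part is at most $Wn^{1/2-\alpha}$ and the last is at most $W$. The middle part is at most $C_\alpha Wn^{1/2-\alpha}$ if $\alpha<1/2$, and at most $2W\log n$ if $\alpha=1/2$. ∎

### B.3 Proof of Theorem 4.3

If $K$ is a single point, all the quantities vanish, so assume otherwise. Put $A=[R_{\rm sm}]$. This is finite because $R_{\rm sm}(\tau)\le\min\{n\tau^2,\operatorname{diam}(K)^2\}$.

*Step 1: the risks and the cone program.* For $\theta\in K$, let
$$\Psi(\theta,\sigma)=\mathbb E\max_{\theta'\in K}\{2\sigma\langle Z,\theta'-\theta\rangle-|\theta'-\theta|^2\}.$$
The maximum is attained at $\Pi_K(\theta+\sigma Z)$. By (7) and (8),
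$$R_{\rm LS}(\sigma)\le\sup_{\theta\in K}\Psi(\theta,\sigma)\le\kappa^2D(\sigma/\kappa)\le(\kappa[D])^{2-2\gamma}\sigma^{2\gamma}. \tag{12}$$
Applying (9)–(11) to every admissible pair gives
$$\kappa^2D(\sigma/\kappa)\le C_\alpha(\kappa^2A)^{2-2\gamma}\sigma^{2\gamma}\qquad\text{for all }\sigma>0.$$
Together with (3), this yields
$$A\le[R_K]\le[R_{\rm LS}]\le\kappa[D]\le C_\alpha\kappa^2A .$$

*Step 2: entropy.* Fact (F3) with $\epsilon=H^{1-\gamma}\tau^\gamma$ gives $[R_K]\le C_\alpha H$.

For the converse, put $a=\kappa[D]$, and fix $\theta\in K$ and $\epsilon>0$. Choose $\sigma$ so that $a^{2-2\gamma}\sigma^{2\gamma}=\epsilon^2$. Let $K'=K\cap(\theta+\epsilon\mathbb B)$. By (12),
$$2\sigma\,w(K')-\epsilon^2\le\Psi(\theta,\sigma)\le\epsilon^2 .$$
By Sudakov's inequality, $K'$ has an $\epsilon/2$-net whose cardinality has logarithm at most
$$C\,w(K')^2/\epsilon^2\le C\epsilon^2/\sigma^2=C(a/\epsilon)^{1/\alpha}.$$
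Hence $\log\mathcal N(\epsilon/2,K)\le\log\mathcal N(\epsilon,K)+C(a/\epsilon)^{1/\alpha}$. Summing over dyadic scales gives $H\le C_\alpha\kappa[D]$.

*Step 3: linear approximation.* Fact (F4) gives $A\le C_\alpha W$.

For the converse, fix $h$ and $J\ge0$, and choose $\tau$ so that $192(\kappa A/\tau)^{2-2\gamma}=J+\tfrac12$. The right side of Lemma A.3 is then at most $\tau^2(J+\tfrac12)$. Thus $\dim V\le J$, and
$$\mathrm d_J(S_h)^2\le\tau^2(J+\tfrac12)=192^{2\alpha+1}\kappa^2A^2(J+\tfrac12)^{-2\alpha}.$$
Therefore $W\le C_\alpha\kappa A$.

Since $1\le\kappa^2\le C\log(em)$, the three steps prove the theorem. ∎

### B.4 Proof of Corollary 4.4

Under either hypothesis, (3) gives $R_{\rm sm}(\tau)\le\Lambda(\tau/\sigma)^{2\gamma}R_{\rm LS}(\sigma)$ for $\tau\le\sigma$. Theorem 4.1 gives
$$R_{\rm LS}(\sigma)\le192\,\kappa^2\sigma\int_0^\sigma R_{\rm sm}(\tau)\,\tau^{-2}d\tau .$$
Split the integral at $t\sigma$, where $t=\{(2\gamma-1)/(384\kappa^2\Lambda)\}^{1/(2\gamma-1)}<1$. The first part contributes at most $R_{\rm LS}(\sigma)/2$. Since $R_{\rm sm}$ is non-decreasing, the second contributes at most $192\kappa^2R_{\rm sm}(\sigma)/t$. As $R_{\rm LS}(\sigma)\le n\sigma^2$ is finite, rearranging proves the claim. ∎

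### B.5 Proof of Theorem 4.5

Write $\delta=\delta(K)$. If $|Th|\le1$, then $Th+(S_h\cap\mathbb B)\subset K\cap2\mathbb B$. The latter set has width $2\,\mathbb E|\Pi_KZ|\le2\sqrt\delta$. This proves the first inequality.

For the second, assume $\delta>0$. Apply Lemma A.1 with $\xi=Z$, $z_*=0$ and $\Delta=\Pi_KZ/\sqrt\delta$. Because $\langle Z,\Pi_KZ\rangle=|\Pi_KZ|^2$, we obtain an admissible pair with
$$|Th|\le1,\qquad\operatorname{tr}(TB)=\sqrt\delta/\kappa,\qquad\|TB\|_F\le1/\kappa .$$
Multiply $B$ on the right by an orthogonal matrix that makes $TB$ positive semidefinite. This preserves admissibility and the Frobenius norm, and it does not decrease the trace.

Let $\varphi=TBZ/\kappa$. Then:

- by (F1), $\mathbb P(\varphi\notin S_h)\le1/24$;
- by Markov's inequality, $\mathbb P(|\varphi|>1)\le\kappa^{-4}\le1/48$;
- by (F2), $\langle Z,\varphi\rangle\ge\sqrt\delta/(2\kappa^2)$ with probability at least $1/12$.

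So, with probability at least $1/48$, the supremum of $\langle Z,\cdot\rangle$ over $S_h\cap\mathbb B$ is at least $\sqrt\delta/(2\kappa^2)$. This supremum is never negative, and hence $\Omega\ge\sqrt\delta/(96\kappa^2)$. ∎

## Appendix C. Proof of Theorem 5.1

The first inequality is (3). Write $\sigma=\sigma_0$ and $\rho=\sup_hR(\operatorname{Lip}(h),\sigma)$. Here $T=I$ and $\kappa^2\le C\log(en)$.

Let $(h,B)$ be admissible with $B\in\mathbb R^{n\times n}$, and let $\beta_1\ge\dots\ge\beta_n$ be the singular values of $B$. We claim that, for $0<\tau\le\sigma$,
$$\sum_l\min(\beta_l^2,\tau^2)\le E\tau,\qquad\text{where }E=2304\,\kappa^2(1+\sigma)^2\rho/\sigma. \tag{13}$$

To prove (13), we magnify a short range of values of $h$. Multiply $B$ on the right by a contraction so that its singular values become $\min(\beta_l,\tau)$. The rows $b_x$ of the new matrix satisfy
$$|b_x|\le\tau,\qquad|b_y-b_x|\le h(y)-h(x)\quad\text{for }x\preceq y,$$
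and $\sum_x|b_x|^2$ is the left side of (13). Put $t=\sigma/\tau\ge1$. For $u\in[-1/t,1]$, define
$$h_u=\min\{1,t(h-u)_+\}\in\mathcal M,\qquad\chi_u=\min(h_u,1-h_u).$$
Let $B_u$ be the matrix with rows $t\chi_u(x)b_x/(1+\sigma)$.

We check that $(h_u,B_u)$ is admissible. Row $x$ has norm at most $\chi_u(x)$, which handles the range constraints. For $x\preceq y$, put $e=h_u(y)-h_u(x)$, so that $|\chi_u(y)-\chi_u(x)|\le e$. If one of $\chi_u(x)$ and $\chi_u(y)$ vanishes, then
$$t|\chi_u(y)b_y-\chi_u(x)b_x|\le t\tau e=\sigma e.$$
If neither vanishes, then $e=t\{h(y)-h(x)\}$, and
$$t|\chi_u(y)b_y-\chi_u(x)b_x|\le t\chi_u(y)|b_y-b_x|+t|b_x|e\le(\tfrac12+\sigma)e .$$
In both cases the order constraint holds.

The operator norm of $B_u$ is at most $t\tau=\sigma$. Lemma A.2 therefore gives $\|B_u\|_F^2\le96\kappa^2\rho$. On the other hand,
$$\int_{-1/t}^1\chi_u(x)^2\,du=\frac1{12t}\qquad\text{for every }x,$$
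and the interval of integration has length at most $2$. So some $u$ satisfies
$$\|B_u\|_F^2\ge\frac{t}{24(1+\sigma)^2}\sum_x|b_x|^2 .$$
This proves (13).

For $\beta_l>0$, take $\tau=\min(\beta_l,\sigma)$ in (13). The left side is at least $l\tau^2$, so $\min(\beta_l,\sigma)\le E/l$. This holds for every admissible pair. By (7)–(9),
$$R(\mathcal M,\sigma)\le2\sigma\kappa\sum_{l=1}^n\frac El\le C\kappa^3(1+\sigma)^2\log(en)\,\rho .\qquad∎$$

## Appendix D. Proofs of the Counterexamples

### D.1 Proof of Proposition 5.2

Choose $\eta>0$ with $\eta k(k+k^2)^\alpha\le1$, and let
$$K=\operatorname{conv}\{(x,\eta xx^\top):\ x\in\{-1,1\}^k\}.$$
This is a linear image of a simplex, so it has size $2^k$. Two vertices whose sign vectors differ in one coordinate have squared distance at most $4+8k\eta^2\le12$. Assouad's lemma gives $R(K,1)\ge ck$, and so $[R_K]\ge c_\alpha k^{\alpha+1/2}$.

Every $(u,\eta U)\in K$ satisfies $uu^\top\preceq U$, $\operatorname{tr}U=k$ and $\|U\|_F\le k$. Let $S\subset K$ be symmetric about a point $(u,\eta U)$, which lies in $K$ by convexity. Let $S_0=S-(u,\eta U)$ and take $(\varphi,\eta\Phi)\in S_0$. Adding the two relations
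$$(u\pm\varphi)(u\pm\varphi)^\top\preceq U\pm\Phi$$
gives $\varphi\varphi^\top\preceq U$. We also have $\|\Phi\|_F\le k$.

For $J<k$, the squared distance from $\varphi$ to the span of the first $J$ eigenvectors of $U$ is at most the next eigenvalue, and hence at most $k/(J+1)$. It follows that
$$\mathrm d_J(S_0)\le\sqrt{k/(J+1)}\;\mathbf 1\{J<k\}+\eta k\,\mathbf 1\{J<k+k^2\}\le2k^\alpha(J+1)^{-\alpha}.$$
By (F4), $[R(S,\cdot)]\le C_\alpha k^\alpha$. ∎

### D.2 Proof of Proposition 5.3

*Construction.* Let $r\ge2$, take a prime $q\in[8^r,2\cdot8^r]$, and put $X=\mathbb F_q^r$. For an affine line $\ell\subset X$, let $\mathcal P_\ell$ be the set of functions $\ell\to\mathbb F_q$ that are polynomials of degree at most $r$ in an affine parameter. Distinct members of $\mathcal P_\ell$ agree at no more than $r$ points.

Consider a probability vector $p_x$ on $\mathbb F_q$ for each $x\in X$, and a probability vector $\mu_\ell$ on $\mathcal P_\ell$ for each line. Require that, whenever $x\in\ell$, the image of $\mu_\ell$ under $g\mapsto g(x)$ is $p_x$. Let $K$ be the set of all resulting vectors $(q^{-r/2}p,\eta\mu)$. Here $\eta>0$ is so small that the second block always has squared norm at most $1/q$.

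The polytope $K$ is the intersection of an orthant of $\mathbb R^n$ with an affine subspace, so it has at most $n$ facets. Also $n\le2q^{3r+1}$, and therefore $\log n\le Cr^2$. Put
$$k=\binom{2r}{r}\ge2^r,\qquad\sigma^2=1/k.$$

*The risk over $K$.* There are $q^k$ polynomials on $X$ of total degree at most $r$. Each gives a point of $K$, obtained by taking point masses. By the Schwartz–Zippel lemma, two of these polynomials agree on at most a fraction $r/q\le1/2$ of $X$. The corresponding points are therefore at distance at least $1$ from each other. Their squared norms are at most $2$, so each observation law has Kullback–Leibler divergence at most $k$ from $N(0,\sigma^2I)$. Since $\log q>4$, Fano's inequality gives
$$R(K,\sigma)\ge\frac14\Big(1-\frac{k+\log2}{k\log q}\Big)\ge\frac18 .$$

*The risk over a symmetric subset.* Fix a center $\theta=(q^{-r/2}p,\eta\mu)\in K$, and let $S_0=(K-\theta)\cap(\theta-K)$. It suffices to bound $R(S_0,\sigma)$.

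A point $(q^{-r/2}\varphi,\eta\nu)\in S_0$ satisfies $-p\le\varphi\le p$ and $-\mu\le\nu\le\mu$ entrywise. For $x\in\ell$, the vector $\varphi_x$ is the image of $\nu_\ell$. Expanding $|\varphi_x|^2$ gives
$$\big|\,|\varphi_x|^2-|\nu_\ell|^2\big|\le e(\ell,x):=\sum_{g\ne g'}\mu_\ell(g)\mu_\ell(g')\,\mathbf 1\{g(x)=g'(x)\}.$$
The average of $e(\ell,x)$ over $x\in\ell$ is at most $r/q$. If $\ell$ is the line through $x\ne y$, then
$$|\varphi_y|^2\le|\varphi_x|^2+e(\ell,x)+e(\ell,y).$$
The average of $e(\ell,x)+e(\ell,y)$ over ordered pairs $x\ne y$ is at most $2r/q$. So there is a point $x_0$, depending only on $\theta$, for which the average over $y\ne x_0$ is at most $2r/q$. Including the second block, every point of $S_0$ has squared norm at most $|\varphi_{x_0}|^2+3r/q$.

Half the difference of two points of $S_0$ lies in $S_0$. Their squared distance is therefore at most
$$|\varphi_{x_0}-\varphi'_{x_0}|^2+12r/q .$$

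Let $\delta=k^{-1/2}$, and round each entry of $\varphi_{x_0}$ toward zero to a multiple of $\delta$. The vector $\varphi_{x_0}$ has $\ell_1$-norm at most one. Hence the squared rounding error is at most $\delta$, and there are at most $(2q+1)^{1/\delta}$ possible outcomes. Points of $S_0$ with the same outcome have squared distance at most $4\delta+12r/q$. By (F3),
$$R(S_0,\sigma)\le C\Big(\delta+\frac rq+\frac{\log q}{k\delta}\Big)\le Cr\,2^{-r/2}.$$
Since $r\ge c\sqrt{\log n}$, the proposition follows for all large $r$. ∎
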